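\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{formalmain}{Theorem~\ref{thm:main}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\BOS}{\mathtt{BOS}}
\newcommand{\EOS}{\mathtt{EOS}}
\newcommand{\EXT}{\mathtt{EXT}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\inc}{\mathtt{inc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\prt}{\mathtt{print}}
\newcommand{\halt}{\mathtt{halt}}

\title{Weight Norm and Kolmogorov Complexity:\\ A Short Proof with Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
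\maketitle

\begin{abstract}
How much machinery is needed to show that weight norm measures program length? \citet{musat2026} proved that the least weight norm of a constant-precision looped transformer computing a function of Kolmogorov complexity $K$ is, after normalization, asymptotic to $K/\log_2 K$. We give a simpler proof for the same model, with the same leading constant. The main observation is that one ReLU unit can increment many counters at once, at the price of one smallest weight per counter. Storing a program, reading it and running it then become parts of a single counter program, which a six-row table turns into a network. The converse follows from one binomial estimate.
\end{abstract}

\section{Introduction}

Weight decay favors networks with small weights \citep{krogh1991}, and universal induction favors hypotheses with short programs \citep{solomonoff1964}. For Constant-Precision Looped Transformers (CPLTs), these two notions of simplicity determine each other asymptotically.

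\begin{theorem}[\citealp{musat2026}]
\label{thm:main}
Fix $p\ge1$ and a weight precision $\delta$, and write $F_\theta$ for the function computed by a CPLT with weights $\theta$. For total computable functions $f:\Sigma^*\to\Sigma^*$ of Kolmogorov complexity $K(f)$,
\[
  \min_{F_\theta=f}\frac{\|\theta\|_p^p}{\delta^p}\;\sim\;\frac{K(f)}{\log_2K(f)}
  \qquad (K(f)\to\infty).
\]
\end{theorem}

Most of the original proof concerns the upper bound, which takes three neural constructions \citep[Appendices A--C]{musat2026}. The first scans a sparse weight matrix with two moving pointers. The second simulates a Turing machine with three attention heads. The third connects them, writing the scanned bits onto the growing context and waking the simulator at the right step. The matrix holds an enumerative code of the program, and further weights supply a length header.

We use one neural construction, which compiles a \emph{counter program} into weights with one or two kinds of hidden unit per instruction. The rest of the upper bound is integer arithmetic. A short counter program builds an integer that encodes the Turing program, and then jumps to a fixed interpreter. We therefore need no neural matrix scanner, no tape in the context and no interface between networks. A run-length code replaces the enumerative code and its header.

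\paragraph{Paper Overview.}
Section~\ref{sec:related} credits the ideas we build on, and Sections~\ref{sec:cplt} and~\ref{sec:def} recall the model. Section~\ref{sec:lower} counts networks to obtain the lower bound. Section~\ref{sec:upper} contains the new construction, and Section~\ref{sec:main} deduces the theorem. All proofs are given in full, and no result of \citet{musat2026} is assumed.

\section{Related Work}
\label{sec:related}

\subsection{Weight Norm and Program Size}

The closest work is \citet{musat2026}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. From it we take the model, the division into two reductions, the pruning of unused neurons, and the idea of storing $n$ bits in a sparse square matrix of side about $n/\log^2n$. The rate $n/\log n$ has an older analogue in the number of states a Turing machine needs to print $n$ bits \citep{chaitin1966}. Storing a program in transition targets and passing it to a fixed interpreter is now called introspection \citep{benamram2002,yedidia2016}.

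\subsection{Counters in Looped Neural Nets}

The universality of counter programs is classical \citep{minsky1961,minsky1967,shepherdson1963}, and Lemma~\ref{lem:universal} repeats the textbook argument. Updating many counters in one move is familiar from vector addition systems \citep{karp1969}. Recurrent networks were proved universal by \citet{siegelmann1995}. Our simulation of instructions follows the approach of \citet{hyotyniemi1996}, who represents the variables and lines of a counter program by rectified linear neurons. Counter machines have also been used to analyze recurrent networks \citep{weiss2018} and transformers with chain of thought \citep{jiang2025}. What we add is that simultaneous increments make such a simulation optimal in weight norm, including the leading constant.

\section{Constant-Precision Looped Transformer}
\label{sec:cplt}

The model is that of \citet{musat2026}, without changes.

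\subsection{Constant Precision}
Fix $\delta>0$ with $\delta^{-1}\in\NN$, a bound $M\ge1$, an integer radius $R\ge1$ and a finite alphabet $\Sigma$ with at least two letters. Weights belong to the finite set $\mathcal Q=\delta\mathbb Z\cap[-M,M]$. Activations are exact rational numbers.

\subsection{Input}
On input $s\in\Sigma^*$, the context starts as $\BOS\,s\,\EOS$, with positions numbered from $0$. An embedding matrix maps each token to a vector in $\mathcal Q^{d_{\mathrm e}}$. These vectors are the columns $\X_j$ of the initial state $\X$.

\subsection{Transformer Block}
Let $\sigma(x)=\max(x,0)$. One step applies attention and then an MLP,
\[
  \X\leftarrow\X+\sum_{g=1}^{H}\mathbf O^{(g)}\mathbf V^{(g)}\X\mathbf A^{(g)},
  \qquad
  \X\leftarrow\X+\mathbf W_{\mathrm{out}}\,\sigma(\mathbf W_{\mathrm{in}}\X),
\]
and finally appends the embedding of a token $\EXT$ as a new column. The MLP has $d_{\mathrm{mlp}}$ hidden units. Head $g$ has $h_g$ channels, with weights $\mathbf Q^{(g)},\mathbf K^{(g)},\mathbf V^{(g)}\in\mathcal Q^{h_g\times d_{\mathrm e}}$ and $\mathbf O^{(g)}\in\mathcal Q^{d_{\mathrm e}\times h_g}$. Column $j$ of $\mathbf A^{(g)}$ is the uniform distribution on the positions $i$ that maximize
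\[
  (\mathbf K^{(g)}\X_i)^\top(\mathbf Q^{(g)}\X_j)+\mathrm{pos}^{(g)}(i-j).
\]
The biases $\mathrm{pos}^{(g)}(-R),\dots,\mathrm{pos}^{(g)}(R)$ are weights, and $\mathrm{pos}^{(g)}$ vanishes at all other offsets.

\subsection{Emitting Output \& Halting}
After each step, linear forms $\mathtt{emit}$, $\halt$ and $\mathtt{score}_a$ ($a\in\Sigma$), whose coefficients are weights, are evaluated on $\X_0$. If $\mathtt{emit}>0$, the first letter of highest score is appended to the output. If $\halt>0$, the run then ends. A run that never ends has no output.

\section{Formal Definition}
\label{sec:def}

\begin{definition}[CPLT]
A CPLT consists of a sequence of positive integers $\alpha=(d_{\mathrm e},d_{\mathrm{mlp}},h_1,\dots,h_H)$, with $H\ge0$, and a vector $\theta\in\mathcal Q^{d(\alpha)}$ listing the weights above. Their number is
\begin{equation}
\label{eq:size}
  d(\alpha)=d_{\mathrm e}\Bigl(5+2|\Sigma|+2d_{\mathrm{mlp}}+4\sum_g h_g\Bigr)+H(2R+1).
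\end{equation}
We write $\|\theta\|_0$ for the number of non-zero weights.
\end{definition}

Fix an optimal prefix-free machine $U(\pi,s)$, with binary program $\pi$ and input $s$. Then $K(f)$ is the least $|\pi|$ with $U(\pi,\cdot)=f$. For a string $y$, $K(y)$ is the least $|\pi|$ with $U(\pi,\varepsilon)=y$. Optimality means that the programs of any other prefix-free machine have equivalents for $U$ that are longer by at most an additive constant.

Logarithms are binary. Implied constants depend only on $\delta,M,R,\Sigma,U$ and the fixed exponent $p\ge1$.

\section{Programs from Weights}
\label{sec:lower}

There are few sparse networks, so each can be named by its index in a short list.

\begin{proposition}[CPLT $\to$ Program]
\label{prop:lower}
A CPLT with $m\ge1$ non-zero weights is simulated by a program for $U$ of length at most $m\log m+O(m)$.
\end{proposition}

\begin{proof}
Delete every residual coordinate, hidden unit and attention channel that touches no non-zero weight, and every head left without channels. Keep one coordinate and one hidden unit if none would remain. The outputs do not change. A weight touches at most two of these objects, so the new network $(\alpha,\theta)$ satisfies
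\begin{equation}
\label{eq:small}
  \|\alpha\|_1\le2m+2,\qquad \|\theta\|_0\le m.
\end{equation}
There are at most $2^{2m+2}$ such sequences $\alpha$. By \eqref{eq:size}, each has $d(\alpha)\le Cm^2$ for an integer constant $C$. The number of networks satisfying \eqref{eq:small} is therefore at most
\[
  2^{2m+2}\binom{Cm^2}{m}|\mathcal Q|^m
  \;\le\;2^{2m+2}\bigl(eC|\mathcal Q|m\bigr)^m
  \;=\;2^{m\log m+O(m)}.
\]
Describe the network by $1^m0$ followed by its index among them, padded to a length determined by $m$. These descriptions are prefix-free. A fixed machine can list the networks, select the indexed one and run it in rational arithmetic. Optimality of $U$ gives the claim.
\end{proof}

\section{Weights from Programs}
\label{sec:upper}

We first compile counter programs into networks. We then write a counter program that stores a given string, and append one that executes it.

\subsection{Encoding Counters in Weights}

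\begin{definition}[Counter Program]
A counter program acts on finitely many counters with values in $\{0,1,2,\dots\}$. It has lines $1,\dots,L$ and starts at line $1$. Each line is one of the following instructions.
\begin{center}
\begin{tabular}{ll}
$\inc(S;j)$ & Add $1$ to every counter in the set $S$ and go to line $j$.\\
$\dec(c;j,j')$ & If $c>0$, subtract $1$ from $c$ and go to line $j$. Otherwise go to line $j'$.\\
$\prt(a;j)$ & Output the letter $a$ and go to line $j$.\\
$\halt$ & Stop.
\end{tabular}
\end{center}
The input $s=s_1\cdots s_{|s|}$ is supplied as one bit mask per letter, in counters
\begin{equation}
\label{eq:input}
  x_a=\sum_{t:\,s_t=a}2^{t-1}\qquad(a\in\Sigma).
\end{equation}
The other counters start at zero. The \emph{increment size} $I$ is the sum of $|S|$ over all $\inc$ lines.
\end{definition}

\begin{proposition}[Counter Program $\to$ CPLT]
\label{prop:compile}
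For every counter program with $L$ lines and increment size $I$, there is a CPLT computing the same partial function with
\[
  \|\theta\|_p^p\le\delta^pI+O(L).
\]
\end{proposition}

\begin{proof}
\emph{Part I, Weights.}
Take residual coordinates $q_1,\dots,q_L$ for the lines, $q_0$ for a waiting state, and a block $\vv=(v_a)_{a\in\Sigma}$ for moving the input. Take also one coordinate $c$ for each counter $c$; it will hold $\delta$ times the value of that counter. Write $[\,\cdot\,]$ for the unit vector of a coordinate. Embed $\BOS$ as $[q_0]$, each letter $a$ as $[v_a]$, and $\EOS$ and $\EXT$ as zero.

Use one head, with $\mathbf Q=\mathbf K=0$, $\mathrm{pos}(0)=\mathrm{pos}(1)=1$ and all other biases zero. For each letter $a$, it has two channels that read $v_a$ with weight $1$ and write to $v_a$ with weight $-1$. Table~\ref{tab:mlp} gives the MLP. Let $\mathtt{score}_a$ be the sum of $q_i$ over the lines $i$ that print $a$, let $\mathtt{emit}=\sum_a\mathtt{score}_a$, and let $\halt$ be the sum of $q_i$ over the halting lines.

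\begin{table}[ht]
\centering
\caption{The whole MLP. A line $\prt(a;j)$ is treated as $\inc(\emptyset;j)$, and a halting line has no units.}
\label{tab:mlp}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcll}
\toprule
Role & Copies & Activation & Column of $\mathbf W_{\mathrm{out}}$\\
\midrule
Double letter $a$ & $3$ & $\sigma(-v_a)$ & $[v_a]$\\
Record letter $a$ & $1$ & $\sigma(-v_a)$ & $\delta[x_a]$\\
Start & $1$ & $\sigma(q_0+\sum_av_a)$ & $[q_1]-[q_0]$\\
\midrule
Line $i$: $\inc(S;j)$ & $1$ & $\sigma(q_i)$ & $[q_j]-[q_i]+\delta\sum_{c\in S}[c]$\\
Line $i$: $\dec(c;j,j')$ & $1$ & $\sigma(q_i)$ & $[q_j]-[q_i]-\delta[c]$\\
\quad its zero test & $\delta^{-1}$ & $\sigma(\delta q_i-c)$ & $[q_{j'}]-[q_j]+\delta[c]$\\
\bottomrule
\end{tabular}
\end{table}

All weights lie in $\{0,\pm\delta,\pm1\}\subseteq\mathcal Q$. The sets $S$ account for $I$ weights equal to $\delta$, and only $O(L)$ other weights are non-zero. This proves the norm bound.

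\emph{Part II, Input.}
Let $\vu_i$ be the one-hot vector of $s_i$ for $1\le i\le|s|$, and zero for all other $i$. We claim that after $t$ steps the block $\vv$ at position $j$ is $\vv_j=2^t\vu_{j+t}$. This holds for $t=0$. In step $t+1$, the last position attends only to itself, so its block stays zero, and the appended block is zero too. Every other position $j$ attends equally to $j$ and $j+1$, so attention changes its block to
\[
  \vv_j-2\cdot\tfrac12(\vv_j+\vv_{j+1})=-\vv_{j+1}=-2^t\vu_{j+t+1}.
\]
The doubling units then add $3\cdot2^t\vu_{j+t+1}$, which proves the claim.

Attention affects only $\vv$, so we may now restrict to position $0$, where the MLP sees $\vv=-2^{t-1}\vu_t$ in step $t$. The last three rows of the table are silent as long as $q_1=\dots=q_L=0$, because the counters are non-negative. In each step $t\le|s|$, the start unit is silent and a recording unit adds $\delta2^{t-1}$ to $x_{s_t}$. In step $|s|+1$ we have $\vv=0$, and the start unit moves the $1$ from $q_0$ to $q_1$. Position $0$ now holds the initial configuration \eqref{eq:input}, and the first three rows are silent from then on.

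\emph{Part III, Execution.}
Suppose that $q_i=1$, the other $q$-coordinates vanish, and the counter coordinates are non-negative multiples of $\delta$. Only units of line $i$ can fire. For $\inc$ and $\prt$, the single unit makes the required update. For $\dec$, the first unit decrements $c$ and jumps to $j$. If $c\ge\delta$, the zero test is silent. If $c=0$, its copies have total activation $1$, so they cancel the decrement and redirect the jump to $j'$. Thus each step executes one instruction. The readout emits $a$ once per visit to a line that prints $a$, and stops the run on arrival at a halting line.
\end{proof}

\subsection{Encoding Strings in Counters}

By Proposition~\ref{prop:compile}, we should store $n$ bits with about $n/\log n$ increments and far fewer lines. We recode the string as an integer with few binary ones, and spend one increment on each of them.

\begin{proposition}[String $\to$ Counter Program]
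\label{prop:load}
There is a partial computable map $D:\NN\to\{0,1\}^*$ with the following property. For every $\pi\in\{0,1\}^n$ with $n$ large enough, some sequence of $\inc$ and $\dec$ lines, started with its counters at zero, exits with an integer $N$ in a counter $z$, where $D(N)=\pi$. It satisfies
\[
  L=O\!\left(\frac{n}{\log^2n}\right),\qquad I=(1+o(1))\frac{n}{\log n}.
\]
\end{proposition}

\begin{proof}
Put $\ell=\lfloor\log n-3\log\log n\rfloor$ and cut $\pi$ into $k=\lceil n/\ell\rceil\sim n/\log n$ blocks of at most $\ell$ bits. Replace each block $\beta$ by a one followed by $(1\beta)_2$ zeros, where $(1\beta)_2$ is the integer with binary expansion $1\beta$. For instance, $01$ becomes $100000$. Let $N$ be the integer whose binary expansion is the resulting word. The decoder $D$ writes the length of each run of zeros in binary, drops its leading one, and concatenates the results.

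The word has $k$ ones and length at most $k2^{\ell+1}=O(n^2/\log^4n)$. After padding with leading zeros, it fills the rows of a $b\times b$ matrix $(w_{ij})$ in order, with $b=O(n/\log^2n)$. Consider the following program on counters $z,c_1,\dots,c_b,r_1,\dots,r_b$. Each \textbf{for} abbreviates $b$ consecutive copies of its body.
\begin{center}
\begin{tabular}{rl}
 & increment $\{r_1,\dots,r_b\}$\\
$\star$ & \textbf{for} $j=1,\dots,b$:\\
 & \qquad \textbf{while} $z>0$: decrement $z$, increment $c_j$ twice\\
 & \qquad \textbf{while} $c_j>0$: decrement $c_j$, increment $z$\\
 & \textbf{for} $i=1,\dots,b$:\\
 & \qquad \textbf{if} $r_i>0$: decrement $r_i$, increment $\{c_j:w_{ij}=1\}$, go to $\star$
\end{tabular}
\end{center}
The two \textbf{while} loops replace $(z,c_j)$ by $(2z+c_j,0)$. Hence the first \textbf{for} appends the bits $c_1,\dots,c_b$ to the binary expansion of $z$ and clears them. On its first pass it acts on zeros and changes nothing. The second \textbf{for} copies the first unused row into $c_1,\dots,c_b$ and returns to $\star$. When no row remains, the program exits with $z=N$.

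The two \textbf{while} statements and the \textbf{if} statement take $3$, $2$ and $2$ lines. Thus $L=7b+1$ and $I=k+4b$.
\end{proof}

\subsection{Encoding Programs in Weights}

It remains to run the stored string. The interpreter is fixed, so we need no estimate of its size.

\begin{lemma}[Universality; \citealp{minsky1967}]
\label{lem:universal}
For every partial computable $G:\NN\times\Sigma^*\to\Sigma^*$, there is a counter program that, started on input $s$ with $N$ in a counter $z$, prints $G(N,s)$ and halts whenever this value is defined.
\end{lemma}

\begin{proof}
A counter $c$ holds a stack of digits in any fixed base $B$, with the least significant digit on top. Let $c'$ be a scratch counter at zero. To push a digit $d$, empty $c$ while adding $B$ to $c'$ per decrement, move $c'$ back to $c$, and add $d$. To pop, repeat a cycle of $B$ decrements of $c$ and one increment of $c'$. The line that finds $c=0$ identifies the top digit, and $c'$ holds the rest of the stack, which we move back.

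Two stacks, with the blank as digit $0$, hold the two halves of a Turing tape, and the current line holds the state. Take a Turing machine for $G$. Write $N$ and $s$ on its tape by popping in base $2$, first from $z$ and then from all the $x_a$ in lockstep, until they are zero. Simulate the machine. If it halts, pop and print its output letter by letter.
\end{proof}

\begin{proposition}[Program $\to$ CPLT]
\label{prop:upper}
For every program $\pi$ of sufficiently large length $n$, there is a CPLT that outputs $U(\pi,s)$ on every input $s$ for which this is defined, with
\[
  \|\theta\|_p^p\le(1+o(1))\frac{\delta^pn}{\log n}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:universal} to $G(N,s)=U(D(N),s)$, which does not depend on $\pi$. Place the resulting $O(1)$ lines after those of Proposition~\ref{prop:load}, sharing only the counter $z$. The combined program prints $U(\pi,s)$, and it has $I=(1+o(1))n/\log n$ and $L=o(n/\log n)$. Apply Proposition~\ref{prop:compile}.
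\end{proof}

\section{Equivalence of Neural Complexity and Kolmogorov Complexity}
\label{sec:main}

\begin{definition}[Neural Complexity]
For a total computable $f:\Sigma^*\to\Sigma^*$, let $\mathcal N_p^p(f)$ be the least $\|\theta\|_p^p$ among CPLTs computing $f$. For a string $y\in\Sigma^*$, let $\mathcal N_p^p(y)$ be the least $\|\theta\|_p^p$ among CPLTs that output $y$ on the empty input.
\end{definition}

\begin{formalmain}
For every $p\ge1$, as $K(f)\to\infty$ and $K(y)\to\infty$ respectively,
\[
  \mathcal N_p^p(f)\sim\delta^p\frac{K(f)}{\log K(f)},
  \qquad
  \mathcal N_p^p(y)\sim\delta^p\frac{K(y)}{\log K(y)}.
\]
\end{formalmain}

\begin{proof}
Let $n$ be the Kolmogorov complexity of the function or string. Proposition~\ref{prop:upper}, applied to a shortest program, gives $\mathcal N_p^p\le(1+o(1))\delta^pn/\log n$.

Conversely, take any CPLT for the function or string, and let $m=\|\theta\|_0$. The network halts, so $m\ge1$. By Proposition~\ref{prop:lower}, $n\le m(\log m+C)$ for a constant $C\ge1$. If $m\le n$, this gives $m\ge n/(\log n+C)$, and if $m>n$ the same inequality is trivial. Non-zero weights have absolute value at least $\delta$, so
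\[
  \|\theta\|_p^p\;\ge\;\delta^pm\;\ge\;\frac{\delta^pn}{\log n+C}.\qedhere
\]
\end{proof}

\section{Discussion}

The leading constant can be read off the construction. Each block of about $\log n$ program bits becomes a single one in $N$, then a single member of an increment set, and finally a single weight $\delta$. All remaining weights together cost $O(n/\log^2n)$.

The proof also shows that little of the architecture is needed. The optimal rate is attained with one head whose query and key matrices vanish. The appended positions carry no information that the computation uses, so the same proof works if the context never grows.

\section*{Limitations \& Future Work}

Our networks keep their memory in large activations and count in unary, so they are very slow. The model and the theorem restrict neither activations nor running time. The longer construction of \citet{musat2026} does keep its activations bounded, and it remains the better starting point for versions of the theorem with such constraints.

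\end{document}
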